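# Network-decentralised control of leaky reservoirs: exact robustness margins and small divisors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much model error is tolerated by the saturated network-decentralised scheme of Blanchini et al. (2019) on connected flow networks with gains and at least one external flow. All decision variables have finite bounds, and every strictly feasible demand must be met. The scheme converges globally if each cycle has the same type (amplifying, lossless or dissipating) in the true and in the nominal network. It winds up for some demand if a cycle is amplifying in one and dissipating in the other.

For the finite-horizon control of $N$ leaky reservoirs, this gives the exact tolerance to errors in the leak rates: it is the distance to the nearest integer resonance. No causal scheme, even centralised, has a larger tolerance if it is driven by the constraint violation and its steady state depends only on the limit of the demand. For almost all leak rates, the tolerance decays with the horizon $T$ as $T^{-(c-1)+o(1)}$ when the final state is imposed, where $c$ is the length of the longest cycle. It decays as $T^{-(N-1)+o(1)}$ when level bounds and demands act at every step. The exceptions are trees in the first case and paths with monotone leak rates in the second. We also obtain a counterexample to the robustness theorem of the original paper, with arbitrarily small errors in its own flood control network.

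## 1 Introduction and Motivation

Water, power and supply networks are operated by many agents with limited capacities and approximate models. Since the capacities matter most in emergencies, it is natural to ask how accurate the models must be for the network to meet every demand that it can physically meet.

Saturated decentralised strategies for flow networks were studied by Bauso et al. (2013), Wei & van der Schaft (2013) and Blanchini et al. (2016). Blanchini et al. (2019) used such a strategy to solve separable convex programs with constraints $Bu=w$ and interval bounds, and applied it to the finite-horizon control of reservoirs. Their Theorem 4.4 concerns a true matrix $A\ne B$. Under rank and feasibility assumptions, it asserts that the trajectories are bounded whenever corresponding columns of $A$ and $B$ have a nonnegative inner product.

Other guarantees under model mismatch rest on strong monotonicity (Colombino, Simpson-Porco & Bernstein 2019; Simpson-Porco 2021) or on primal and dual strong convexity (Lorenz & Schneppe 2022). These conditions are only sufficient, and they do not cover the saturated scheme, whose vector field is constant on open sets. The closest exact results are static: Müller, Hofbauer & Regensburger (2019) use sign vectors to characterise the bijectivity of exponential maps built from two matrices. For square linear plants without saturation, a change in the sign of the gain determinant is a classical obstruction to integral control (Morari 1985).

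In this paper, we find the exact limit of robustness for reservoir networks with bounded decision variables, under the requirement that all strictly feasible demands be met. The contributions are the following.

- On connected flow networks with an external flow, the scheme converges globally if the true and nominal cycle gains compare to 1 in the same way, however large the sign-preserving error (Theorem 4.1).
- If a cycle gain crosses 1, the scheme winds up for some demand. If, in addition, the two networks have the same lossless cycles, no violation-driven scheme with a history-independent steady state regulates both (Theorem 4.2).
- For uncertain leak rates, the saturated scheme therefore has the largest margin in this class. The margin has a closed form, independent of costs and capacities (Theorem 5.1).
- The margin is a small divisor. We find its exact exponent in $T$ for every such network and almost all leak rates (Theorem 5.2). For all leak rates in a bounded set and $T\ge3$, it is exponentially small in the length of the longest cycle (Proposition 1).
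- Theorem 4.4 of Blanchini et al. (2019) does not hold as stated (Section 6). Their nominal results are not affected.

## 2 Main Assumptions and Problem Statement

The nominal problem is to minimise $\sum_\ell f_\ell(u_\ell)$ over $\mathcal U=\prod_{\ell=1}^m[u_\ell^-,u_\ell^+]$, subject to $Bu=w$, with $B\in\mathbb R^{n\times m}$. We call $w$ the *demand*. When the true matrix is $A$, the *saturated scheme* is

$$\dot\xi=Au-w,\qquad u=\psi(-B^\top\xi),\tag{1}$$

where $\psi$ acts componentwise and $\psi_\ell$ is $(f_\ell')^{-1}$ saturated to $[u_\ell^-,u_\ell^+]$. The columns of $A$ and $B$ are denoted by $a_\ell$ and $b_\ell$. Vector inequalities and signs are componentwise.

**Assumption 1** *The bounds are finite, with $u_\ell^-<u_\ell^+$. Each $f_\ell$ is twice continuously differentiable on $\mathbb R$, with $f_\ell''\ge\mu>0$.*

Thus $\psi_\ell$ is nondecreasing and Lipschitz, and is saturated outside a compact interval.

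In a *flow matrix*, each column is either a *link*, with two non-zero entries of opposite signs, or *external*, with one non-zero entry. Its graph has a node for each row and an edge for each link. A *cycle* is a closed path without repeated nodes or links, so two parallel links form a cycle.

**Assumption 2** *$A$ and $B$ are flow matrices with the same sign pattern.*

**Assumption 3** *Their graph is connected, and there is an external column.*

These assumptions imply full row rank. A demand is *strictly feasible* for $A$ if it lies in $\operatorname{int}(A\mathcal U)=A(\operatorname{int}\mathcal U)$.

A link $\ell$ traversed from node $i$ to node $j$ has *log-gain* $\gamma_B(\ell)=\log|b_{j\ell}/b_{i\ell}|$. The log-gain $\gamma_B(C)$ of an oriented cycle $C$ is the sum over its links, and $C$ is *lossless* if this sum is zero. We define $\gamma_A$ in the same way. The matrices are *concordant* if

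$$\operatorname{sign}\gamma_A(C)=\operatorname{sign}\gamma_B(C)\quad\text{for every cycle }C.$$

We compare (1) with arbitrary *schemes*, namely causal operators $\mathcal K$ that map the violation signal $Au-w$ to a measurable input signal with values in $\mathcal U$.

**Definition 1** *A scheme $\mathcal K$ regulates $A$ if the following hold.*

*(i) For each bounded measurable $w(\cdot)$, the equation $u=\mathcal K(Au-w)$ has a unique solution, which depends causally on $w$.*

*(ii) There is a map $\sigma_A:\operatorname{int}(A\mathcal U)\to\mathcal U$, with $A\sigma_A(\bar w)=\bar w$, such that $w(t)\to\bar w\in\operatorname{int}(A\mathcal U)$ implies $u(t)\to\sigma_A(\bar w)$.*

**Remark 2.1** *A scheme may be centralised, nonlinear, time-varying and infinite-dimensional, and need not minimise any cost. Like the decision agents in Problem 1 of Blanchini et al. (2019), it receives only the violation. Feedforward from $w$ is excluded, and so are steady states that depend on past demands.*

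**Problem 1** *Find the largest error under which the saturated scheme regulates the true network, and decide whether another scheme can tolerate more.*

## 3 Preliminaries

A point $u$ minimises $z^\top Bu$ over $\mathcal U$ if and only if

$$u_\ell=u_\ell^-\ \text{ when } b_\ell^\top z>0,\qquad u_\ell=u_\ell^+\ \text{ when } b_\ell^\top z<0.\tag{2}$$

Moreover, $Bu\in\partial(B\mathcal U)$ if and only if (2) holds for some $z\ne0$.

Write $u(\xi)=\psi(-B^\top\xi)$ and $h(\xi)=Au(\xi)$. As in Lemma 3.2 of Blanchini et al. (2019),

$$h(\xi+z)-h(\xi)=-ADB^\top z,\tag{3}$$

where $D$ is a diagonal matrix of difference quotients, with entries in $[0,1/\mu]$. By Assumption 2, the off-diagonal entries of $-ADB^\top$ are nonnegative. Hence

$$\xi\le\xi',\ \ \xi_i=\xi_i'\quad\Longrightarrow\quad h_i(\xi)\le h_i(\xi').\tag{4}$$

By Kamke's theorem (Smith 1995), two solutions with the same constant demand that start ordered remain ordered. Replacing $\xi$, $w$ and $\psi(\cdot)$ by $-\xi$, $-w$ and $-\psi(-\,\cdot)$ preserves the form of (1), so each upper estimate below has a lower counterpart.

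The lemmas of this section do not need Assumption 3. The first is a form of the classical cycle criterion for inequalities in two variables (cf. Shostak 1981).

**Lemma 3.1** *If $A$ and $B$ are concordant, then for every $y$ there exists $\tilde y$ with $\operatorname{sign}\tilde y=\operatorname{sign}y$ and $\operatorname{sign}A^\top\tilde y=\operatorname{sign}B^\top y$.*

**Proof.** The sign of $b_\ell^\top y$ is determined by $\operatorname{sign}y$ and the sign pattern, unless $\ell$ links nodes $i,j$ with $y_iy_j>0$. For such a link, traversed from $i$ to $j$,

$$\operatorname{sign}(b_\ell^\top y)=\operatorname{sign}(b_{j\ell}y_j)\,\operatorname{sign}\big[\log|y_j|-\log|y_i|+\gamma_B(\ell)\big].\tag{5}$$

Draw an arc for each such traversal with a nonnegative bracket, and call it strict if the bracket is positive. Summing the brackets shows that each directed cycle has $\gamma_B\ge0$, with strict inequality if it contains a strict arc. By concordance, the same holds for $\gamma_A$. (A link traversed back and forth has log-gain zero and no strict arc.)

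Weight the arcs by $\gamma_A$ and subtract a small $\eta>0$ on the strict ones. There is no negative cycle, so shortest-path distances provide a potential $p$ with $p_j-p_i+\gamma_A(\ell)\ge0$ on all arcs, and $\ge\eta$ on strict arcs. A link with zero bracket carries both arcs, so equality holds on it. Take $\tilde y_i=\operatorname{sign}(y_i)e^{p_i}$. ■

The next lemma adapts the sign-vector argument for injectivity (see Müller, Hofbauer & Regensburger 2019, Section 2.1).

**Lemma 3.2** *Let $A$ and $B$ be concordant. Suppose that $h(\xi')=h(\xi)$, or that $\xi'\ge\xi$ and $h(\xi')\ge h(\xi)$. Then $u(\xi')=u(\xi)$.*

**Proof.** Apply Lemma 3.1 to $z=\xi'-\xi$. In both cases,

$$0\le\tilde z^\top\big(h(\xi')-h(\xi)\big)=\sum_\ell(a_\ell^\top\tilde z)\big(u_\ell(\xi')-u_\ell(\xi)\big).$$

A non-zero difference $u_\ell(\xi')-u_\ell(\xi)$ has the sign of $-b_\ell^\top z$, so it contributes a negative term. Hence all the differences vanish. ■

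**Lemma 3.3** *Let $\xi(\cdot)$ solve (1) on $[t_0,t_1]$ with $w(t)\ge w'$, and let $\hat\xi$ be its componentwise maximum. If $\hat\xi_i>\xi_i(t_0)$, then $h_i(\hat\xi)\ge w_i'$.*

**Proof.** Let $\xi_i$ attain its maximum at $t>t_0$. If $h_i(\xi(t))<w_i'$, then $\xi_i$ is strictly decreasing just before $t$, which is impossible. By (4), $h_i(\hat\xi)\ge h_i(\xi(t))\ge w_i'$. ■

## 4 Main Results

We first show that concordance guarantees convergence. We then show that the reversal of a single cycle defeats every scheme.

### 4.1 Convergence on concordant networks

**Theorem 4.1** *Under Assumptions 1, 2 and 3, let $A$ and $B$ be concordant. Then the saturated scheme regulates $A$ from every initial state, with the same map $\sigma_A$. For a constant strictly feasible demand, $\xi(t)$ converges to an equilibrium.*

The proof relies on two lemmas, in which $A$ and $B$ are concordant, $w$ is constant and Assumption 3 is not needed. Taking componentwise extrema of invariant sets is a standard device for cooperative systems (Jiang 1994). The additional difficulty here is that the equilibrium need not be unique.

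**Lemma 4.1** *Every equilibrium $p$ of (1) is Lyapunov stable.*

**Proof.** We use induction on $n$. By order preservation and symmetry, it suffices to exclude the following situation: for some $\varepsilon>0$ and every $\eta\in(0,\varepsilon)$, the solution from $p+\eta\mathbf 1$ reaches $p_i+\varepsilon$ in some component $i$.

Take the componentwise maximum of this solution up to the first such time, and let $p+z$ be a limit point of these maxima as $\eta\to0$. Then $z\ge0$ and $\|z\|_\infty=\varepsilon$. We have $h_i(p+z)\ge w_i$, by Lemma 3.3 if $z_i>0$ and by (4) if $z_i=0$. Lemma 3.2 gives $u(p+z)=u(p)$.

Since each $\psi_\ell$ is monotone, $u$ is constant on the segment from $p$ to $p+z$. Thus $p'=p+z/2$ is an equilibrium, and each $u_\ell$ with $b_\ell^\top z\ne0$ is constant near $p'$. This includes all the links between $S=\{i:z_i>0\}$ and its complement $S^c$. Near $p'$, the system therefore splits into independent systems on $S$ and $S^c$.

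The system on $S^c$, if present, has the form (1), with the constant flows absorbed in the demand. It is concordant and has fewer nodes, so its equilibrium is stable. Hence, for small $\eta$, the solution from $p'+\eta\mathbf 1_{S^c}$ is constant on $S$ and remains below $p+(\varepsilon/2)\mathbf 1$. For $\eta\le\min_{i\in S}z_i/2$, it dominates the solution from $p+\eta\mathbf 1$, a contradiction. ■

**Lemma 4.2** *Every solution that is bounded on the whole real line is constant.*

**Proof.** Its backward limit set contains a minimal non-empty compact invariant set $\Lambda$. Let $\hat\xi$ and $\check\xi$ be the componentwise maximum and minimum of $\Lambda$. At a point of $\Lambda$ where $\xi_i=\hat\xi_i$ we have $\dot\xi_i=0$. So (4) gives $h(\hat\xi)\ge w$, and likewise $h(\check\xi)\le w$. By Lemma 3.2, $h(\hat\xi)=w$.

Along a solution in $\Lambda$, the vector $z=\hat\xi-\xi\ge0$ then satisfies $\dot z=-ADB^\top z$ by (3). Hence $\dot z_i\ge-Kz_i$ for a constant $K$. Choose a solution with $z_i(0)=0$. Then $z_i(t)=0$ for all $t\le0$. By minimality, the backward limit set of this solution is $\Lambda$, so $\xi_i=\hat\xi_i$ throughout $\Lambda$.

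Since $i$ is arbitrary, $\Lambda=\{\hat\xi\}$. The original solution thus comes arbitrarily close to a stable equilibrium at arbitrarily negative times, and must coincide with it. ■

**Proof of Theorem 4.1.** Well-posedness follows from the Lipschitz continuity of $h$. Let $w(t)\to\bar w\in\operatorname{int}(A\mathcal U)$. Choose $w'\in\operatorname{int}(A\mathcal U)$ and $t_0$ such that $w(t)\ge w'$ for $t\ge t_0$. Let $\hat\xi(t)$ be the componentwise maximum of $\xi$ on $[t_0,t]$.

Suppose that $\hat\xi(t)$ is unbounded. Along a sequence of times, $\|\hat\xi\|\to\infty$, $\hat\xi/\|\hat\xi\|\to y\ge0$ and $u(\hat\xi)\to u^\circ$. Take $\tilde y\ge0$ from Lemma 3.1. Lemma 3.3 gives $(Au^\circ)_i\ge w_i'$ whenever $y_i>0$, so $\tilde y^\top Au^\circ\ge\tilde y^\top w'$.

On the other hand, $u^\circ$ satisfies (2) with $z=y$, so it minimises $\tilde y^\top Au$ over $\mathcal U$. Since $w'$ is interior and $\tilde y\neq0$, this gives $\tilde y^\top Au^\circ<\tilde y^\top w'$, a contradiction. Hence $\xi$ is bounded above and, by symmetry, below.

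By the Arzelà–Ascoli theorem applied to time shifts, each limit point of $\xi(t)$ lies on a solution with demand $\bar w$ that is bounded on $\mathbb R$. By Lemma 4.2, it is an equilibrium. By Lemma 3.2, all such equilibria have the same input, which defines $\sigma_A(\bar w)$. For a constant demand, Lemma 4.1 gives the convergence of $\xi(t)$. ■

The limit $\sigma_A(\bar w)$ satisfies the true constraints, but it need not be optimal for them.

### 4.2 An obstruction for all schemes

**Theorem 4.2** *Under Assumptions 1, 2 and 3, let $\gamma_A(C)\gamma_B(C)<0$ for some cycle $C$.*

*(i) For some constant demand that is strictly feasible for $A$, system (1) has an unbounded solution with constant non-zero violation.*

*(ii) If $A$ and $B$ have the same lossless cycles, no scheme regulates both $A$ and $B$.*

The second part rests on a lemma that holds for arbitrary matrices. We use three properties of the Brouwer degree (Lloyd 1978). It is locally constant away from the image of the boundary, and it is zero at a value that is not attained. It is $\pm1$ at a value with a single preimage near which the map is injective.

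**Lemma 4.3** *Let $A,B\in\mathbb R^{n\times m}$ have full row rank, and suppose that one scheme regulates both. Then, for each $w_0\in\partial(A\mathcal U)$, there is $u\in\mathcal U$ with $Au=w_0$ and $Bu\in\partial(B\mathcal U)$.*

**Proof.** *The steady-state maps are continuous.* Let $w_k\to\bar w$ in $\operatorname{int}(A\mathcal U)$. Hold the demand at $w_k$ on $(t_{k-1},t_k]$. By causality, we can choose $t_k\ge t_{k-1}+1$ successively so that $\|u(t_k)-\sigma_A(w_k)\|<1/k$. The resulting demand tends to $\bar w$, hence $\sigma_A(w_k)\to\sigma_A(\bar w)$. The same holds for $\sigma_B$.

*They are consistent.* The input produced with matrix $A$ and constant demand $w$ also solves the loop with matrix $B$ and demand $w+(B-A)u(t)$, because the violations coincide. This demand tends to $B\sigma_A(w)$. Therefore

$$\sigma_B(B\sigma_A(w))=\sigma_A(w)\quad\text{whenever } B\sigma_A(w)\in\operatorname{int}(B\mathcal U),\tag{6}$$

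and likewise with $A$ and $B$ exchanged.

*Degree argument.* Let $P=\{u\in\mathcal U:Au=w_0\}$ and suppose that $BP\subset\operatorname{int}(B\mathcal U)$. Take an open set $\Omega\supset BP$ with $\bar\Omega\subset\operatorname{int}(B\mathcal U)$, and define $g=A\sigma_B$ on $\bar\Omega$.

If $g(v)=w_0$, then $v=B\sigma_B(v)\in BP$. So $w_0\notin g(\partial\Omega)$, and $\deg(g,\Omega,w)$ is constant for $w$ near $w_0$. It is zero, since $g$ takes values in $A\mathcal U$ and $w_0$ is a boundary point.

Now take $w\in\operatorname{int}(A\mathcal U)$ close to $w_0$. By compactness, $\sigma_A(w)$ is close to $P$. Hence $v=B\sigma_A(w)\in\Omega$, and $g(v)=w$ by (6). The exchanged form of (6) shows that $B\sigma_A$ is a left inverse of $g$ on the open set $\Omega\cap g^{-1}(\operatorname{int}(A\mathcal U))$. Thus $v$ is the only preimage of $w$, and $g$ is injective near $v$. The degree is then $\pm1$, a contradiction. ■

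**Proof of Theorem 4.2.** Remove a link $\ell_1$ from $C$ and extend the remaining path to a spanning tree. The vectors orthogonal to the tree columns of $B$ are the multiples of a vector $y_B$ with positive entries. Define $y_A$ in the same way.

For $y=y_B$, the brackets in (5) vanish on the tree, so the bracket of $\ell_1$ equals $\gamma_B(C)$. The same holds for $A$. If $\ell_0$ is an external column, we obtain

$$(a_{\ell_0}^\top y_A)(b_{\ell_0}^\top y_B)>0,\qquad(a_{\ell_1}^\top y_A)(b_{\ell_1}^\top y_B)<0.\tag{7}$$

(i) The tree columns are independent, so there is $\xi_0$ at which all tree inputs are strictly within their bounds. For $t\ge t_0$, with $t_0$ large, $u(\xi_0+ty_B)$ is a constant $u^\circ$ that minimises $y_B^\top Bu$.

Suppose that $u^\circ$ also minimises $z^\top Au$ for some $z\ne0$. By (2), the tree forces $z=\kappa y_A$. By (7), column $\ell_0$ forces $\kappa>0$, while column $\ell_1$ forces $\kappa<0$. Hence $Au^\circ\in\operatorname{int}(A\mathcal U)$. For small $\varepsilon>0$, the demand $w=Au^\circ-\varepsilon y_B$ is strictly feasible, and

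$$\xi(t)=\xi_0+(t_0+\varepsilon t)\,y_B\tag{8}$$

solves (1).

(ii) The set $H=\{\ell:a_\ell^\top y_A=0\}$ contains the tree. By (5), its cycles are lossless for $A$, and hence for $B$. So the submatrices $A_H$ and $B_H$ are concordant. Let $u^0$ minimise $y_A^\top Au$, with its $H$-components at the midpoints of their intervals. Then $w_0=Au^0\in\partial(A\mathcal U)$.

Any $u\in\mathcal U$ with $Au=w_0$ is also a minimiser. It therefore agrees with $u^0$ outside $H$, and $A_Hu_H=A_Hu^0_H$. Suppose that $u$ minimises $z^\top Bu$ for some $z\ne0$. Lemma 3.1 gives $\tilde z$ with $\operatorname{sign}A_H^\top\tilde z=\operatorname{sign}B_H^\top z$. Then $u_H$ minimises $\tilde z^\top A_Hu_H$ over its box, and so does the interior point $u_H^0$. This forces $A_H^\top\tilde z=0$, hence $B_H^\top z=0$ and $z=\kappa y_B$.

Again, (7) requires both $\kappa>0$ and $\kappa<0$. Thus $Bu\in\operatorname{int}(B\mathcal U)$ for every such $u$, and Lemma 4.3 concludes the proof. ■

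**Remark 4.1** *For small errors, wind-up concerns demands close to capacity. Indeed, $\xi^\top Bu(\xi)$ exceeds $\min_{\mathcal U}\xi^\top Bu$ by at most a constant $K$. If $B\mathcal U$ contains a ball about $w$ of radius larger than $\max_{\mathcal U}\|(A-B)u\|$, then $\xi^\top\dot\xi\le K-\varepsilon\|\xi\|$ for some $\varepsilon>0$, so $\xi$ is bounded. The margins below measure the accuracy needed to use the whole capacity.*

## 5 Robustness of Network-Decentralised Optimal Control

Consider $N\ge2$ reservoirs over a horizon $T\ge2$:

$$x(k+1)=Fx(k)+G\omega(k),\qquad F=\operatorname{diag}(\lambda_i),\quad\lambda_i=e^{-\alpha_i}.$$

The columns of $G$ are the *pipes* $\mathbf e_j-\mathbf e_i$ of a connected simple graph, together with at least one outlet $-\mathbf e_i$. The only uncertain data are the *leak rates* $\alpha\in\mathbb R^N$. Following Sections 5 and 6.2 of Blanchini et al. (2019), we consider two formulations.

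- **Final-state formulation (F).** The variables are the flows, the final state $\bar x$ is imposed, and
$$B(\alpha)=[\,G\ \ FG\ \cdots\ F^{T-1}G\,],\qquad w=\bar x-F^Tx(0).$$
We call $k$ the *lag* of the block $F^kG$. Treating $x(T)$ as a bounded variable adds external columns and changes none of the results.
- **Level formulation (L).** The variables are the flows and the bounded levels $x(1),\dots,x(T)$. The matrix $B(\alpha)$ encodes $Fx(k-1)+G\omega(k-1)-x(k)=w_k$ for $k=1,\dots,T$, with $Fx(0)$ absorbed in $w_1$. Demands are allowed at every step. The graph has $T$ copies of the network, or *layers*, joined by storage links.

In both cases, $B(\alpha)$ and $A=B(\tilde\alpha)$ satisfy Assumptions 2 and 3. Each cycle has log-gain $q^\top\alpha$, for an integer vector $q$ that does not depend on $\alpha$. In (F), a cycle through reservoirs $i_1,\dots,i_p,i_{p+1}=i_1$ with lags $k_1,\dots,k_p$ has

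$$q=\sum_{r=1}^{p}k_r(\mathbf e_{i_r}-\mathbf e_{i_{r+1}})=\sum_{r=1}^{p-1}(k_r-k_p)(\mathbf e_{i_r}-\mathbf e_{i_{r+1}}).\tag{9}$$

In (L), $q_i$ is the number of storage links of reservoir $i$ traversed backward in time, minus the number traversed forward. In both cases, $\sum_iq_i=0$ and $\|q\|_\infty<T$. Let $Q_T$ be the set of non-zero vectors obtained from cycles. We call each hyperplane $q^\top\alpha=0$, with $q\in Q_T$, a *resonance*.

The *margin* $\rho_T(\alpha)$ is the supremum of all $r\ge0$ such that the saturated scheme designed for $\alpha$ regulates $B(\tilde\alpha)$ whenever $\|\tilde\alpha-\alpha\|_\infty<r$. Let $\rho_T^*(\alpha)$ be the supremum of all $r$ for which some scheme regulates all these matrices.

**Theorem 5.1** *Under Assumption 1, in both formulations and for every $\alpha$,*

$$\rho_T(\alpha)=\rho_T^*(\alpha)=\min_{q\in Q_T}\frac{|q^\top\alpha|}{\|q\|_1}.\tag{10}$$

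**Proof.** The minimum is the $\infty$-norm distance from $\alpha$ to the nearest resonance. Within this distance no log-gain changes sign, and Theorem 4.1 applies.

Any larger open ball contains points on both sides of a resonance. We can choose two such points that lie on no resonance. Their lossless cycles are exactly those with $q=0$, so by Theorem 4.2(ii) no scheme regulates both. ■

If the network has a cycle, let $c\ge3$ be the length of its longest one.

**Theorem 5.2** *Let Assumption 1 hold. Call a case exceptional if the network is a tree in (F), or a path along which $\alpha$ is monotone in (L). In the exceptional cases, for every $T\ge2$,*

$$\rho_T(\alpha)=\tfrac12\min_{\text{pipes }\{i,j\}}|\alpha_i-\alpha_j|.$$

*In all other cases, for Lebesgue-almost every $\alpha$ and as $T\to\infty$,*

$$\rho_T(\alpha)=T^{-d+o(1)},\qquad d=\begin{cases}c-1&\text{in (F)},\\ N-1&\text{in (L)}.\end{cases}$$

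Two lemmas are needed. The first is a standard transference estimate (cf. Cassels 1957), which we prove in the required form.

**Lemma 5.1** *Let $d\ge2$. For almost every $\theta\in\mathbb R^d$ and every $\varepsilon>0$, there is $K$ such that:*

*(a) $|s^\top\theta|\ge K^{-1}\|s\|_\infty^{-(d-1)-\varepsilon}$ for all non-zero $s\in\mathbb Z^d$;*

*(b) for all $x\in\mathbb R^d$ and $R\ge1$, some $s\in\mathbb Z^d$ satisfies $\|s-x\|_\infty\le KR^{1+\varepsilon}$ and $|(s-x)^\top\theta|\le KR^{-(d-1)+\varepsilon}$.*

**Proof.** In a bounded set, the vectors $\theta$ with $|s^\top\theta|<\|s\|_\infty^{-(d-1)-\varepsilon}$ have measure $O(\|s\|_\infty^{-d-\varepsilon})$, which is summable in $s$. The Borel–Cantelli lemma, applied to a sequence $\varepsilon\to0$, gives (a) once the hyperplanes $s^\top\theta=0$ are removed.

For (b), consider the norm $\|z\|_R=\max\{\|z\|_\infty/R,\ R^{d-1}|z^\top\theta|\}$. The volume $V$ of its unit ball is bounded below, uniformly in $R\ge1$. By (a), non-zero integer vectors have norm at least a constant times $R^{-\varepsilon}$.

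Minkowski's second theorem states that the successive minima of $\mathbb Z^d$ satisfy $\nu_1\cdots\nu_dV\le2^d$. Hence there are $d$ independent integer vectors of norm $O(R^{(d-1)\varepsilon})$. Rounding the coordinates of $x$ in this basis gives $\|s-x\|_R=O(R^{(d-1)\varepsilon})$. Since $\varepsilon$ is arbitrary, (b) follows. ■

**Lemma 5.2** *Consider a non-exceptional case with distinct $\alpha_i$. There are a vector $q_0$ and independent vectors $v_1,\dots,v_d$ of the form $\mathbf e_i-\mathbf e_j$ with the following properties. The numbers $v_r^\top\alpha$ take both signs. For large $T$ and all integers $0\le s_r\le T/(2d)$, the vector $q_0+\sum_rs_rv_r$ is that of a cycle.*

**Proof.** In (F), take a longest cycle and let $M=\lfloor(T-1)/2\rfloor$. Choose $k_c=M$ and $k_r=M\pm s_r$ in (9). This gives $q_0=0$ and $v_r=\pm(\mathbf e_{i_r}-\mathbf e_{i_{r+1}})$, with any desired signs.

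In (L), consider two tokens placed on distinct reservoirs $(i,j)$. A *move* shifts one token along a pipe to an unoccupied reservoir. Take a sequence of placements $(i_k,j_k)$, $k=1,\dots,L$, with $L<T$, in which consecutive placements are equal or differ by a move. Suppose that the tokens are adjacent in the first and last placements.

Between layers $k$ and $k+1$, select the storage links of $i_k$ and $j_k$. The moves join these links into two disjoint paths, and two pipes, in layers $1$ and $L+1$, close the paths into a cycle. Traversing the path of the first token backward gives

$$q=\sum_{k=1}^L(\mathbf e_{i_k}-\mathbf e_{j_k}).$$

Tokens on a pipe $\{i,j\}$ reach any neighbouring pipe $\{j,l\}$ in two moves, so they can visit every pipe. If the network is a path, numbered in order, they visit the placements $(r,r+1)$. The corresponding differences of $\alpha$ take both signs, because $\alpha$ is not monotone.

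If the network is not a path, the tokens can be exchanged. On a ring, move the second token round from $(1,2)$ to $(1,N)$, and continue with $(2,N)$ and $(2,1)$. Otherwise, some $j$ has three neighbours $i,l,l'$, and we use

$$(i,j),\ (i,l),\ (j,l),\ (l',l),\ (l',j),\ (l',i),\ (j,i).$$

Since moves are reversible, the tokens can then visit the pipes of a spanning tree with any prescribed orientations.

In each case, one fixed sequence visits $N-1$ placements whose vectors $v_r$ are independent and give both signs. Let $q_0$ be the vector of this sequence. Repeating the $r$-th of these placements $s_r$ more times adds $s_rv_r$, and the total length is at most $L+T/2<T$ for large $T$. ■

**Proof of Theorem 5.2.** *Exceptional cases.* For a tree in (F), each cycle consists of two copies of one pipe, so $q$ is a multiple of $\mathbf e_i-\mathbf e_j$. For a path in (L), the graph is a planar grid and each cycle bounds a union of unit squares. Hence $\pm q$ is a nonnegative combination of the vectors $\mathbf e_{i+1}-\mathbf e_i$, each of which is realised by one square. For monotone $\alpha$, the corresponding terms of $q^\top\alpha$ do not cancel. In both cases, (10) gives the stated value.

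In the other cases $d\ge2$. There are finitely many lists of $d$ independent vectors $v_r$ of the form $\mathbf e_i-\mathbf e_j$. For almost every $\alpha$, Lemma 5.1 holds for all the associated vectors $\theta=(v_r^\top\alpha)_r$, and the $\alpha_i$ are distinct. Fix such an $\alpha$ and $\varepsilon\in(0,1)$.

*Lower bound.* Each $q\in Q_T$ has zero sum and is supported within a set of $d+1$ reservoirs $i_0,\dots,i_d$. Thus $q^\top\alpha=\sum_{r=1}^dq_{i_r}(\alpha_{i_r}-\alpha_{i_0})$. Lemma 5.1(a) and $\|q\|_1\le NT$ give $\rho_T\ge(KN)^{-1}T^{-d-\varepsilon}$.

*Upper bound.* Take $q_0$ and $v_r$ from Lemma 5.2. The entries of $\theta$ have both signs, so there is $x_0\in(0,1/(2d))^d$ with $x_0^\top\theta=0$. Apply Lemma 5.1(b) with

$$x=Tx_0-(q_0^\top\alpha)\,\theta/\|\theta\|_2^2,\qquad R=T^{1-\varepsilon}.$$

The resulting integer vector is $s=Tx_0+o(T)$. For large $T$, the vector $q=q_0+\sum_rs_rv_r$ therefore belongs to $Q_T$, and $\|q\|_1$ is at least a constant times $T$. Moreover,

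$$|q^\top\alpha|=|(s-x)^\top\theta|\le KT^{-(d-1)+d\varepsilon}.$$

By (10), $\rho_T=O(T^{-d+d\varepsilon})$. ■

A slightly weaker upper bound holds for all leak rates and for short horizons.

**Proposition 1** *Under Assumption 1, suppose that the network has a cycle and that $|\alpha_i-\alpha_j|\le\delta$ on each pipe. In both formulations, for every $T\ge3$,*

$$\rho_T^*(\alpha)\le\frac{(c-1)\,\delta}{2}\left(\frac2T\right)^{c-2}.$$

**Proof.** Along a longest cycle, set $\theta_r=\alpha_{i_r}-\alpha_{i_{r+1}}$ for $r<c$, and let $M=\lfloor(T-1)/2\rfloor$. The numbers $s^\top\theta$, with $s\in\{0,\dots,M\}^{c-1}$, lie in an interval of length $M(c-1)\delta$. By Dirichlet's pigeonhole argument, two distinct vectors $s,s'$ satisfy

$$|(s-s')^\top\theta|\le\frac{M(c-1)\delta}{(M+1)^{c-1}-1}\le\frac{(c-1)\delta}{(M+1)^{c-2}}.$$

Take $k_c=M$ and $k_r=M+s_r-s_r'$ in (9), and use $\|q\|_1\ge2$ and $M+1\ge T/2$. The same $q$ occurs in (L): place the $r$-th pipe in layer $T-k_r$ and join consecutive pipes by storage links. ■

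For a ring of 20 reservoirs with $T=12$ and $\delta=0.1$, the margin of every scheme is therefore below $10^{-14}$.

## 6 Application to Flood Control

The network in Section 6.2 of Blanchini et al. (2019) has pipes $1\to2$, $1\to3$, $2\to3$, $2\to4$ and $3\to4$, and outlets at reservoirs 3 and 4. Its data are $\lambda=(0.9,\,1,\,0.95,\,0.9)$ and $T=12$, with flows in $[0,0.1]$. We take the version with imposed final state and $f_\ell(u_\ell)=u_\ell^2/2$.

The cycle $1,2,4,3$ with lags $1,1,0,0$ has $q=\mathbf e_1-\mathbf e_4$. Since $\lambda_1=\lambda_4$, the margin is zero. Changing $\lambda_4$ helps little: the triangle $1,2,3$ with lags $1,2,0$ has $q=(1,1,-2,0)$, so $\rho_T\le\frac14\log(0.95^2/0.9)<7\cdot10^{-4}$.

**Proposition 2** *There are true values $\tilde\lambda$, arbitrarily close to $\lambda$, and a constant demand, strictly feasible for both $A$ and $B$, for which (1) has an unbounded solution.*

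**Proof.** The input of pipe $i\to j$ at lag $k$ is $\lambda_i^k\xi_i-\lambda_j^k\xi_j$, saturated to $[0,0.1]$. Let

$$\xi_0=(0.1,\ 0.045,\ 0.05,\ 0),\qquad y=(1,\ 0.9,\ 1,\ 1).$$

For large $t$, $u(\xi_0+ty)$ is a constant $u^\circ$. Its value is $0.045$ on $1\to2$ and $2\to4$ at lag 1, $0.05$ on $1\to3$ and $3\to4$ at lag 0, and $0.1$ on the outlets.

A vector $z$ orthogonal to these four pipe columns of $A$ satisfies $z_1=z_3=z_4$ and $\tilde\lambda_1z_1=\tilde\lambda_2z_2=\tilde\lambda_4z_4$. If $\tilde\lambda_1\ne\tilde\lambda_4$, then $z=0$, and so $Au^\circ\in\operatorname{int}(A\mathcal U)$ by (2).

Next take $\tilde\lambda=\kappa\lambda$, with $\kappa<1$ close to 1. Then $Au^\circ=Bu'$, where $u'\in\mathcal U$ is obtained by multiplying the lag-$k$ inputs by $\kappa^k$. At lag 1, the inputs of $1\to2$, $2\to4$ and both outlets are strictly within their bounds, and their columns span $\mathbb R^4$. Hence $Au^\circ\in\operatorname{int}(B\mathcal U)$. This persists after a small further change that makes $\tilde\lambda_1\ne\tilde\lambda_4$.

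For small $\varepsilon>0$, the demand $w=Au^\circ-\varepsilon y$ is then strictly feasible for both matrices. Formula (8), with $y_B=y$, gives an unbounded solution. ■

Since $a_\ell^\top b_\ell>0$ for every $\ell$, all the hypotheses of the boundedness claim in Theorem 4.4 of Blanchini et al. (2019) hold. The step that fails is their inequality (19): for non-zero vectors, the form $(z^\top a_\ell)(b_\ell^\top z)$ is nonnegative for all $z$ only when $a_\ell$ is a positive multiple of $b_\ell$. For flow networks, Theorem 4.1 restores boundedness and convergence under concordance.

## 7 Conclusions and Future Work

We have found the exact tolerance of the saturated network-decentralised scheme to errors in the leak rates, when all variables are bounded and all strictly feasible demands must be met. Among the schemes of Definition 1, neither centralisation nor a sacrifice of optimality improves it. Outside the exceptional cases, and for almost all leak rates, the tolerance vanishes as a power of the horizon. The exponent is set by the longest cycle or by the number of reservoirs, according to the formulation.

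Three questions remain. The first is how the best margin grows when a fraction of the capacity is kept in reserve. The second concerns final states that are penalised but unbounded, which fall outside Assumption 1. The third is to find a convergence criterion for columns with three or more non-zero entries, where Lemma 4.3 still applies but the dynamics need not preserve order.
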